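# The finite-budget price of exploration in multi-fidelity statistical estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal multilevel best linear unbiased estimator (MLBLUE) of a high-fidelity mean depends on a covariance matrix that must usually be learned from the same budget. The guarantee for the AETC-OPT algorithm of Dixon et al. (2025) is asymptotic, assumes a linear model, and concerns a restricted family of allocations. This paper proves a finite-budget guarantee against the unrestricted oracle. Let the high-fidelity model cost $c_0$, let $n$ low-fidelity models cost $c_\ell$ in total, and let the budget be $B$. A three-round algorithm has mean-squared error at most
$$1+C\big(dc_0/B+(dc_\ell/B)^{1/3}\big)$$
times that of the oracle MLBLUE. Only a kurtosis bound is assumed, $C$ is an absolute constant, and $d$ is proportional to the kurtosis bound times the sum of $n$ and a logarithm. For equal low-fidelity costs with $c_\ell\le c_0$ and $Cnc_0\le B\le n^4c_\ell$, no sequential procedure improves this excess by more than a constant factor, even for Gaussian outputs.

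## 1. Introduction

The expectation of an expensive model output can be estimated more cheaply when correlated low-fidelity models are available. Among linear unbiased methods, the best use of a budget is made by the MLBLUE of Schaden and Ullmann [13] under its optimal sample allocation. The weights and the allocation depend on the covariance between the models. A pilot study can estimate this covariance, but it consumes budget and its errors propagate to the final estimator.

Xu et al. [17] treated this conflict as an exploration-exploitation problem. Dixon, Gorodetsky, Jakeman, Narayan, and Xu [6] combined that approach with MLBLUEs in the AETC-OPT algorithm. Their main theorem [6, Theorem 4.8] shows that the selected models and pilot size asymptotically agree with the minimizers of a limiting loss. The theorem assumes a linear model with sub-Gaussian residuals. It does not bound the mean-squared error (MSE) of the adaptive estimator or say how large the budget must be. The limiting loss can also exceed the oracle MSE by a constant factor.

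Two other results use the unrestricted oracle. Gupta, Lipton, and Childers [7] match the asymptotic variance of the best allocation among data sources when that allocation is unique. Cowen-Breen et al. [4] prove asymptotic normality of the plug-in estimator under a uniqueness condition. They also bound its excess MSE, for a fixed accurate estimate $\widehat\Sigma$ of the covariance $\Sigma$, by $4\|\widehat\Sigma-\Sigma\|_F/\lambda_{\min}(\Sigma)$ times the MSE of plain Monte Carlo [4, Theorem 4]. Relative to the oracle, this bound deteriorates with both the conditioning of $\Sigma$ and the variance reduction. Other work treats Bayesian termination of the pilot [3] and corrections for small pilots [14].

This article gives a bound that depends on neither quantity and charges every sample to the budget (Theorem 4.4). The high-fidelity cost enters linearly because most high-fidelity pilot samples can be reused. Only the low-fidelity cost appears under the cube root. A lower bound shows that both terms are necessary (Theorem 4.6). For a fixed ensemble, the algorithm attains the oracle MSE asymptotically under finite variance alone (Corollary 4.5). Table 1 summarizes the comparison.

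| Method | Benchmark | Guarantee |
|---|---|---|
| AETC-OPT [6] | Restricted allocations | Asymptotic |
| Online moment selection [7] | Unique optimal allocation | Asymptotic |
| MultiPPI [4] | Optimal MLBLUE | Finite sample, depends on $\Sigma$ |
| This work | Optimal MLBLUE | Finite budget, uniform in $\Sigma$, with a lower bound |

*Table 1. Guarantees when the covariance is unknown.*

Several ingredients are borrowed. Three-stage sampling goes back to Hall [8], cross-fitting appears in [1, 2], and the covariance estimator follows the median-of-means argument of Depersin [5]. The term $nc_0/B$ is a minimax version of the classical control-variate loss factor [11]. The other lower bound uses Assouad's method as in linear bandits [10, Chapter 24]; a similar cube-root regime occurs in sparse linear bandits [9]. We embed such a problem in a multi-fidelity ensemble using the standard device of additive secret sharing.

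Section 2 reviews the background. Section 3 develops the algorithm, and Section 4 states the guarantees. The proofs are in the appendices.

## 2. Background

Throughout, $C$ denotes a positive absolute constant that may change between occurrences.

### 2.1. MLBLUEs

Let $[n]=\{1,\dots,n\}$ and $[n]_+=\{0\}\cup[n]$. The outputs $Q=(Q_0,\dots,Q_n)$ have law $P$, mean $\mu$, and covariance $\Sigma\succ0$. The target is $\mu_0$. A sample of a nonempty group $T\subseteq[n]_+$ is an independent copy of $Q_T$. It costs $c_T=\sum_{i\in T}c_i$, where the $c_i>0$ are known and deterministic. A sample of $[n]_+$ is called *joint*. Write
$$c_\ell=c_{[n]},\qquad c_r=c_0+c_\ell,\qquad c_{\min}=\min_{i\in[n]_+}c_i,\qquad |u|_G=(u^\top Gu)^{1/2}.$$

A *design* is a finite list of entries $(T,\beta,m)$, where $m>0$, each $\beta\in\mathbb R^{n+1}$ vanishes outside its group $T$, and the vectors $\beta$ sum to $e_0=(1,0,\dots,0)^\top$. Its cost is $\sum c_Tm$ and its variance is $\sum|\beta|_\Sigma^2/m$. For integer $m$, we evaluate the design by averaging $\beta^\top Q$ over $m$ independent samples for each entry and adding the averages. The result is unbiased and has the stated variance.

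For $G\succ0$, define the norm
$$\Phi_G(a)=\min\Big\{\sum_T\sqrt{c_T}\,|\beta_T|_G:\ \sum_T\beta_T=a,\ \operatorname{supp}\beta_T\subseteq T\Big\}.$$
By Cauchy–Schwarz, the least variance of a design of cost $B$ is
$$V/B,\qquad V=\Phi_\Sigma(e_0)^2.$$
This is the MSE of the optimal MLBLUE with real sample sizes, in its second-order cone form [4, 12]. It is no larger than the optimum with integer sample sizes.

For $b$ supported on $[n]$, define $\Phi_G^\ell(b)$ in the same way using only groups $T\subseteq[n]$. This norm satisfies $\Phi^\ell_G(b)\le\sqrt{c_\ell}\,|b|_G$. Minimizers for $\Phi_G$ and $\Phi_G^\ell$ can be chosen with at most $n+1$ and $n$ nonzero terms, respectively: fix the directions of the $\beta_T$ and take a basic solution of the linear program for their lengths. We call such minimizers *sparse*.

Let $u_G=e_0-b_G$ minimize $|u|_G$ subject to $u_0=1$, and put $\sigma_G=|u_G|_G$. Thus $b=b_\Sigma$ is the least-squares regression coefficient and $\sigma^2=\sigma_\Sigma^2$ is the residual variance. Since $|\beta|_G\ge|\beta_0|\sigma_G$, every decomposition of $e_0$ satisfies the first inequality in
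$$\sum_{T\ni0}|\beta_T|_G\ge\sigma_G,\qquad \Phi_G(e_0)^2\ge c_0\sigma_G^2,\qquad V\ge c_{\min}\Sigma_{00}.\tag{2.1}$$
The second follows from the first, and the third from the triangle inequality.

### 2.2. The Budgeted Problem

A *procedure* repeatedly chooses a group and observes a new sample of it. Each choice may depend on all earlier samples and on independent randomness. The procedure spends at most $B$ and returns an arbitrary estimate $\widehat\mu_0$. Its *excess* is
$$\mathcal E(P)=\frac{\mathbb E(\widehat\mu_0-\mu_0)^2}{V/B}-1.$$

### 2.3. AETC-OPT

AETC-OPT evaluates $Q_0$ only in joint samples. It regresses $Q_0$ on a subset of the low-fidelity models and estimates the mean of the fitted combination by an MLBLUE. For the subset $[n]$, its optimized limiting loss is
$$\big(\sqrt{c_r}\,\sigma+\Phi_\Sigma^\ell(b)\big)^2/B.\tag{2.2}$$
For every subset the loss is at least $c_r\sigma^2/B$, whereas $V\le c_0\Sigma_{00}$. Weakly correlated models therefore give a loss close to $c_r/c_0$ times the oracle MSE at every budget. This is the factor in [6, Theorem 4.14].

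## 3. Efficient Exploration

### 3.1. Three Variance Estimates

The natural number of joint samples is
$$q_*=\frac{B\sigma}{\sqrt{c_rV}}.$$
The first lemma shows that (2.2) is nearly optimal when $q_*$ evaluations of the low-fidelity models use a small part of the budget.

**Lemma 3.1 (Joint sampling).** *If $c_\ell\le c_0$, then*
$$\sqrt{c_r}\,\sigma+\Phi^\ell_\Sigma(b)\le(1+2q_*c_\ell/B)\sqrt V.$$

Next we make room for $q$ joint samples in an arbitrary design. Let $h$ be the sum of the sample sizes of the entries containing model $0$, let $\beta^+$ be the sum of their vectors, and put $\lambda=\min\{1,q/h\}$. Multiply $\beta$ and $m$ in these entries by $1-\lambda$, deleting them if $\lambda=1$. Then append the entry $([n]_+,\lambda\beta^+,q)$. We call this operation *pooling*.

**Lemma 3.2 (Pooling).** *Pooling does not increase the variance. It increases the cost by at most $qc_\ell+c_0(q-h)_+$.*

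Nearly optimal designs may use entirely different groups. Nevertheless, their weights on joint samples must be close. This allows reuse of the pilot without any uniqueness assumption.

**Lemma 3.3 (Stability).** *For each $B_1>0$ there is a vector $a_*$ with $|a_*|_\Sigma^2\le c_rV/B_1^2$ and the following property. If a design has cost at most $B_1$, variance $\mathcal V$, and an entry $([n]_+,qa,q)$, then*
$$q|a-a_*|_\Sigma^2\le\mathcal V-V/B_1.$$

These lemmas are proved in Appendix A.

### 3.2. Algorithm

The inputs are $B$, the costs, and a number $\kappa\ge1$. Let $K_0,K_1,K_2$ be sufficiently large absolute constants, chosen in this order. Set
$$d=\Big\lceil K_1\kappa\Big(n+\log\frac B{c_{\min}}\Big)\Big\rceil,\qquad \delta=\Big(\frac{dc_\ell}B\Big)^{1/3},\qquad \eta=\delta+\frac{dc_r}B,$$
$$\bar q=\lceil d/\delta^2\rceil,\qquad B_1=(\tfrac12-\eta)B,\qquad B_2=(\tfrac12-5\eta)B.$$
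We consider budgets $B\ge c_r$ satisfying $B\ge K_2dc_r$. Then $\eta$ is small, $B_2\ge0.4B$, $\bar q\ge d$, and $\bar qc_\ell\le2\delta B$.

Covariances are estimated as follows. Let $k$ be the least odd integer above $K_0(n+\log(B/c_{\min}))$. From $N$ samples, form $k$ blocks of $p=\lfloor N/(2k)\rfloor$ differences $X=(Q-Q')/\sqrt2$ of disjoint pairs. Let $M(u)$ be the median of the block averages of $(u^\top X)^2$, and put
$$\rho(G)=\sup_{u\ne0}\big|M(u)/|u|_G^2-1\big|.$$
The estimate is the first $G$, in a fixed enumeration of rational positive definite matrices, with $\rho(G)\le\inf\rho+1/p$. This convention makes all later choices measurable.

**Algorithm 3.1.**

1. Draw $d$ samples of $Q_0$, and let $I$ be the smallest interval containing them. Estimate a covariance $G^0$ from $d$ joint samples and a covariance $G^\ell$ from $\bar q$ samples of $[n]$.
2. Put $\widehat q=B\sigma_{G^0}/(\sqrt{c_r}\,\Phi_{G^0}(e_0))$. Set $q=\bar q$ if $c_\ell>c_0$, and otherwise set
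$$q=\min\{\bar q,\max\{d,\lfloor\widehat q/8\rfloor\}\}.$$
Draw two folds of $q$ joint samples each, and estimate $G^j$ from fold $j$.
3. For $j=1,2$, do the following with $G=G^j$.
   - If $q=\bar q$, take a sparse minimizer $(\beta_T)$ for $\Phi_G(e_0)$, and put $s_T=|\beta_T|_G$.
   - If $q<\bar q$, take $\beta_{[n]_+}=u_G$ and $s_{[n]_+}=\sigma_G$. Add a sparse minimizer for $\Phi^\ell_{G^\ell}(b_G)$, with $s_T=|\beta_T|_{G^\ell}$.
   - Put $S=\sum_T\sqrt{c_T}s_T$, and give each nonzero term the sample size $m_T=B_2s_T/(S\sqrt{c_T})$. Pool this design with $q$, and round the sample sizes up.
   - If the resulting cost exceeds $B_1$, set $\widehat\mu^j=0$. Otherwise obtain $\widehat\mu^j$ by evaluating the design, using fold $3-j$ for the appended entry and new samples for all other entries.
4. Return the point $\widehat\mu_0$ of $I$ nearest to $(\widehat\mu^1+\widehat\mu^2)/2$.

The budget is never exceeded. Step 1 costs at most $2\eta B$. If $c_\ell>c_0$, a fold costs at most $4\delta B$. Otherwise (2.1) gives $\widehat qc_r\le\sqrt2B$, so a fold costs at most $B/5$. For each $j$, fold $3-j$ and the new samples for $\widehat\mu^j$ therefore cost at most $B_1$ together.

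## 4. Theoretical Analysis

### 4.1. Properties of the Estimated Designs

**Assumption 4.1.** $\mathbb E\big(u^\top(Q-\mu)\big)^4\le\kappa|u|_\Sigma^4$ for all $u\in\mathbb R^{n+1}$.

Gaussian laws satisfy this with $\kappa=3$. Every law with finite fourth moments and $\Sigma\succ0$ satisfies it with some $\kappa$. No linear model is assumed.

Call $G$ *$\varepsilon$-accurate* if $e^{-\varepsilon}|u|_\Sigma\le|u|_G\le e^\varepsilon|u|_\Sigma$ for all $u$ supported on the sampled group.

**Lemma 4.2 (Covariance estimation).** *Under Assumption 4.1, the estimate from $N\ge d$ samples is $\frac1{10}\sqrt{d/N}$-accurate with probability at least $1-(c_{\min}/B)^2$.*

An estimate with this accuracy is called *good*. Theorem 4.4 uses no other property of the covariance estimator.

**Lemma 4.3 (Design quality).** *If $G^0$, $G^\ell$, and $G^j$ are good, then the rounded design for $\widehat\mu^j$ has cost at most $B_1$ and variance at most $(1+C\eta)V/B_1$.*

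The proofs are in Appendix B.

### 4.2. Algorithmic Analysis

**Theorem 4.4.** *Under Assumption 4.1, for $B\ge K_2dc_r$, Algorithm 3.1 satisfies*
$$\mathbb E(\widehat\mu_0-\mu_0)^2\le\frac VB\left[1+C\frac{dc_0}B+C\Big(\frac{dc_\ell}B\Big)^{1/3}\right].$$

The following consequence of the proof is the direct counterpart of [6, Theorem 4.8]. It uses the unrestricted oracle and needs no linear-model, sub-Gaussian, third-moment, continuity, or uniqueness assumption.

**Corollary 4.5.** *Fix the costs and any law with finite second moments and $\Sigma\succ0$. Run Algorithm 3.1 with $\kappa=\log B$. Then $\limsup_{B\to\infty}\mathcal E(P)\le0$. Almost surely along integer budgets, both designs are eventually evaluated, and the product of cost and variance of each tends to $V$.*

Both results are proved in Appendix C.

### 4.3. Minimax Optimality

**Theorem 4.6.** *Let $n\ge11$, $c_1=\dots=c_n$, and $c_\ell\le c_0$. For every $B>0$, every procedure satisfies*
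$$\sup_{P\ \mathrm{Gaussian}}\mathcal E(P)\ge\frac1C\min\left\{1,\ \frac{nc_0}B+\min\Big\{\Big(\frac{nc_\ell}B\Big)^{1/3},\ n\Big(\frac{c_\ell}B\Big)^{1/2}\Big\}\right\}.$$

The proof is in Appendix D. It covers biased and nonlinear estimators and any number of sampling rounds.

Let $\mathcal E_*$ be the infimum over procedures of the worst excess over laws satisfying Assumption 4.1 with $\kappa=3$.

**Corollary 4.7.** *In the setting of Theorem 4.6:*

1. *If $Cnc_0\le B\le n^4c_\ell$, then, up to absolute constant factors,*
$$\mathcal E_*\asymp\frac{nc_0}B+\Big(\frac{nc_\ell}B\Big)^{1/3}.$$
2. *Along any sequence of problems with $\log(c_0/c_\ell)=O(n)$, we have $\mathcal E_*\to0$ if and only if $B/(nc_0)\to\infty$.*

Any prescribed small values of the ratios $nc_\ell/B\le nc_0/B$ fall in the range of part 1 once $n$ is large. Hence no better bound in terms of these two ratios holds uniformly in $n$.

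## 5. Conclusion

Three rounds of sampling approach the optimal MLBLUE at a rate that is uniform over the covariance and includes the pilot cost. In the range of Corollary 4.7, full adaptivity cannot improve that rate.

For $B\gg n^4c_\ell$, our bounds need not match, and we do not claim that the cube root is optimal for fixed $n$ as $B\to\infty$. We have not optimized the constants or the computation time. Random costs, which [6, Theorem 4.8] allows, are not treated.

## Appendix A. Proofs in Section 3.1

### A.1. Proof of Lemma 3.1

Take a minimizer for $\Phi_\Sigma(e_0)$. For $T\ni0$, write $\beta_T=w_Tu_\Sigma+r_T$, with $r_T$ supported on $[n]$. Then
$$|\beta_T|_\Sigma^2=w_T^2\sigma^2+|r_T|_\Sigma^2,\qquad \sum_{T\ni0}w_T=1,\qquad b=\sum_{T\ni0}r_T+\sum_{T\not\ni0}\beta_T.$$
For $T\ni0$, Cauchy–Schwarz and $c_T\ge c_0$ give
$$\sqrt{c_T}\,|\beta_T|_\Sigma\ge\sqrt{c_0-c_\ell}\,|w_T|\sigma+\sqrt{c_\ell}\,|r_T|_\Sigma.$$
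Summing and using the triangle inequality for $\Phi_\Sigma^\ell$ yields
$$\sqrt V\ge\sqrt{c_0-c_\ell}\,\sigma+\Phi_\Sigma^\ell(b).$$
Finally,
$$(\sqrt{c_r}-\sqrt{c_0-c_\ell})\sigma\le2c_\ell\sigma/\sqrt{c_r}=2\sqrt V\,q_*c_\ell/B.\qquad\square$$

### A.2. Proof of Lemma 3.2

The vectors still sum to $e_0$. Let $\mathcal V^+$ be the variance of the original entries containing model $0$. After scaling they contribute $(1-\lambda)\mathcal V^+$. Cauchy–Schwarz gives $|\beta^+|_\Sigma^2\le h\mathcal V^+$, so the new entry contributes at most $\lambda^2h\mathcal V^+/q\le\lambda\mathcal V^+$. The cost increases by at most
$$qc_r-\lambda hc_0=qc_\ell+c_0(q-h)_+.\qquad\square$$

### A.3. Proof of Lemma 3.3

Since $\Phi_\Sigma$ is a norm, there is a vector $z$ with $z^\top e_0=\sqrt V$ and $z^\top\beta\le\Phi_\Sigma(\beta)$ for all $\beta$. Thus $z^\top\beta\le\sqrt{c_T}|\beta|_\Sigma$ when $\beta$ is supported on $T$. In particular, $z^\top\Sigma^{-1}z\le c_r$.

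Put $t=\sqrt V/B_1$ and $a_*=t\Sigma^{-1}z$. Then $|a_*|_\Sigma^2\le t^2c_r$. Every entry satisfies
$$|\beta|_\Sigma^2/m\ge2t\sqrt{c_T}|\beta|_\Sigma-t^2c_Tm\ge2tz^\top\beta-t^2c_Tm.$$
For the distinguished entry, expanding the square gives
$$q|a|_\Sigma^2\ge q|a-a_*|_\Sigma^2+2tz^\top(qa)-t^2c_rq.$$
Summing over the entries,
$$\mathcal V\ge q|a-a_*|_\Sigma^2+2t\sqrt V-t^2B_1=q|a-a_*|_\Sigma^2+V/B_1.\qquad\square$$

## Appendix B. Proofs in Section 4.1

### B.1. Proof of Lemma 4.2

The differences satisfy $\mathbb E(u^\top X)^2=|u|_\Sigma^2$ and $\mathbb E(u^\top X)^4\le2\kappa|u|_\Sigma^4$. Put $t=4\sqrt{\kappa/p}$. For each $u$ and each sign, consider the set of blocks satisfying
$$\pm\Big(\frac1p\sum_{i=1}^p(u^\top X_i)^2-|u|_\Sigma^2\Big)>t|u|_\Sigma^2.\tag{B.1}$$
By Chebyshev's inequality, each such set has probability at most $1/8$.

For a given block, (B.1) is a sign condition on a quadratic polynomial in $u$. Any $r\ge D$ quadratic polynomials in $D$ variables have at most $(Cr/D)^D$ sign patterns [16]. The sets (B.1) therefore form a class of VC dimension at most $Cn$.

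The expected uniform deviation between their empirical frequencies over $k$ blocks and their probabilities is at most $C\sqrt{n/k}$ [15, Theorem 8.3.23]. This is at most $1/8$ for large $K_0$. By the bounded differences inequality, all frequencies are at most $3/8$, except with probability
$$e^{-k/32}\le(c_{\min}/B)^2.$$

Outside this event, $\rho(\Sigma)\le t$ and hence $\rho(G)\le2t$. Consequently
$$\frac{1-t}{1+2t}\le\frac{|u|_G^2}{|u|_\Sigma^2}\le\frac{1+t}{1-2t}.$$
For large $K_1$ we have $p\ge N/(4k)$ and $t\le8\sqrt{\kappa k/N}\le\frac1{100}\sqrt{d/N}$, which proves the claim. $\square$

### B.2. Proof of Lemma 4.3

Write $G=G^j$ and $\varepsilon=\frac1{10}\sqrt{d/q}\le\frac1{10}$. Since $G^0$ is good, $e^{-1/5}\le\widehat q/q_*\le e^{1/5}$. Before pooling, the design has cost $B_2$ and variance
$$\mathcal V=\frac S{B_2}\sum_T\sqrt{c_T}\,\frac{|\beta_T|_\Sigma^2}{s_T}.$$
We first prove
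$$B_2\mathcal V\le(1+C\eta)V,\qquad S\le2\sqrt V.\tag{B.2}$$

**Step 1: The case $q=\bar q$.** Here $\varepsilon\le\delta/10$ and $S=\Phi_G(e_0)\le e^\varepsilon\sqrt V$. Therefore $B_2\mathcal V\le e^{2\varepsilon}S^2\le e^{4\varepsilon}V$.

**Step 2: The case $q<\bar q$.** Now $c_\ell\le c_0$, $q_*\le Cq$, and $\delta/10\le\varepsilon$. The definition of $q_*$ gives
$$\frac{c_\ell\sigma}{\sqrt{c_r}}=\frac{q_*c_\ell}B\sqrt V\le C\eta\sqrt V,\qquad \varepsilon^2\sqrt{c_r}\,\sigma=\frac{\varepsilon^2q_*c_r}B\sqrt V\le C\eta\sqrt V.\tag{B.3}$$
Taking their geometric mean gives
$$\varepsilon\sqrt{c_\ell}\,\sigma\le C\eta\sqrt V.\tag{B.4}$$

Let $w=u_G-u_\Sigma=b-b_G$. Since $w_0=0$, we have $w^\top Gu_G=w^\top\Sigma u_\Sigma=0$. Hence
$$|w|_G^2=w^\top(\Sigma-G)u_\Sigma\le(e^{2\varepsilon}-1)|w|_\Sigma\sigma,$$
so $|w|_\Sigma\le C\varepsilon\sigma$. Define
$$A=\sqrt{c_r}|u_G|_\Sigma,\qquad \widehat A=\sqrt{c_r}\sigma_G,\qquad \widehat H=\Phi_{G^\ell}^\ell(b_G),\qquad H=e^{\delta/10}\widehat H.$$
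We have $|u_G|_\Sigma^2=\sigma^2+|w|_\Sigma^2$, and $G^\ell$ is $\delta/10$-accurate. Therefore
$$A\le(1+C\varepsilon^2)\sqrt{c_r}\sigma,\qquad H\le e^{\delta/5}\big(\Phi_\Sigma^\ell(b)+C\varepsilon\sqrt{c_\ell}\sigma\big).$$
Lemma 3.1, (B.3), and (B.4) now yield
$$A+H\le(1+C\eta)\sqrt V,\qquad \varepsilon^2A\le C\eta\sqrt V.$$

Put $t=e^{-\delta/10}A/\widehat A$, so that $|\log t|\le2\varepsilon$. Since $S=\widehat A+\widehat H$,
$$B_2\mathcal V\le(\widehat A+\widehat H)\Big(\frac{A^2}{\widehat A}+e^{\delta/5}\widehat H\Big)=(A+H)^2+AH(t+t^{-1}-2).$$
The last term is at most $C\varepsilon^2AH\le C\eta V$. Also $S\le e^{1/10}(A+H)\le2\sqrt V$ for large $K_2$. This proves (B.2).

**Step 3: Pooling and rounding.** Neither operation increases the variance, and $B_1/B_2\le1+C\eta$. It remains to check the cost.

By (2.1) and (B.2), the number of high-fidelity samples before pooling satisfies
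$$h\ge\frac{B_2\sigma_G}{S\sqrt{c_r}}\ge0.2e^{-1/10}q_*\ge0.2e^{-3/10}\widehat q\ge\widehat q/8.$$
If $c_\ell\le c_0$ and $q>d$, then $q\le\widehat q/8\le h$. If $q=d$, then $c_0q\le dc_r$. If $c_\ell>c_0$, then $c_0q\le2\delta B$. In all cases, Lemma 3.2 shows that pooling adds at most $4\delta B+dc_r$ to the cost.

By sparsity, rounding adds at most $(n+1)c_r\le dc_r$. The final cost is at most $B_2+4\eta B=B_1$. $\square$

## Appendix C. Proofs in Section 4.2

### C.1. Proof of Theorem 4.4

**Step 1: Reusing the folds.** Condition on $G^0$ and $G^\ell$, and suppose both are good. Then $q$ is fixed, and the two folds are independent and identically distributed.

Let $E_j$ be the event that $G^j$ is good, and put $\xi_j=(\widehat\mu^j-\mu_0)\mathbf 1_{E_j}$. Given fold $j$, the design for $\widehat\mu^j$ is fixed and is evaluated on independent samples. Lemma 4.3 gives
$$\mathbb E\xi_j^2\le(1+C\eta)V/B_1.\tag{C.1}$$

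On $E_j$, write the appended entry as $([n]_+,qa_j,q)$. Off $E_j$, put $a_j=0$. Thus $a_j$ depends only on fold $j$. Let $W_j$ be the sum of $Q-\mu$ over that fold.

Given both folds, the errors from the new samples are centered and independent. It follows that
$$\mathbb E\xi_1\xi_2=\mathbb E[(a_1^\top W_2)(a_2^\top W_1)].$$
Take $a_*$ from Lemma 3.3. Each $W_j$ is centered and independent of the other fold, so the expectation on the right vanishes if either $a_j$ is replaced by a constant vector. Therefore
$$\mathbb E\xi_1\xi_2=\mathbb E\big[((a_1-a_*)^\top W_2)((a_2-a_*)^\top W_1)\big]\le q\,\mathbb E|a_1-a_*|_\Sigma^2,$$
by Cauchy–Schwarz and symmetry.

On $E_1$, Lemmas 3.3 and 4.3 bound $q|a_1-a_*|_\Sigma^2$ by $C\eta V/B$. Off $E_1$, it is at most $qc_rV/B_1^2\le CV/B$, and $\mathbb P(E_1^c)\le\eta$. Together with (C.1), this proves
$$\mathbb E\Big(\frac{\xi_1+\xi_2}2\Big)^2\le(1+C\eta)\frac VB.\tag{C.2}$$

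**Step 2: Projection and bad estimates.** Remove the conditioning. Let $E$ be the event that all four covariance estimates are good. It is independent of $I$, and $\mathbb P(E^c)\le4(c_{\min}/B)^2$. Since $\widehat\mu_0\in I$, (2.1) gives
$$\mathbb E[(\widehat\mu_0-\mu_0)^2\mathbf 1_{E^c}]\le4d\Sigma_{00}(c_{\min}/B)^2\le4\eta V/B.$$
On $E$, projection onto an interval gives
$$(\widehat\mu_0-\mu_0)^2\le\Big(\frac{\xi_1+\xi_2}2\Big)^2+\operatorname{dist}(\mu_0,I)^2.$$

Let $Z=(Q_0-\mu_0)/\sqrt{\Sigma_{00}}$. Hölder's inequality gives $\mathbb E|Z|\ge\kappa^{-1/2}$. Since $\frac12\mathbb E|Z|=\mathbb EZ_+\le\mathbb P(Z>0)^{1/2}$, we have $\mathbb P(Z>0)\ge1/(4\kappa)$. The same holds for $\mathbb P(Z<0)$.

The distance from $\mu_0$ to $I$ is at most the absolute deviation of the first sample. It vanishes unless the other $d-1$ deviations all have the same sign. Hence, for large $K_1$,
$$\mathbb E\operatorname{dist}(\mu_0,I)^2\le2\Sigma_{00}e^{-(d-1)/(4\kappa)}\le\Sigma_{00}(c_{\min}/B)^2\le\eta V/B.$$
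Combine these bounds with (C.2) and use $\eta\le dc_0/B+2\delta$. $\square$

### C.2. Proof of Corollary 4.5

With $\kappa=\log B$, all block sizes $p$ tend to infinity. The second-moment matrix of a block converges in probability to the true covariance. Thus the sets (B.1) have probability at most $1/8$, uniformly in $u$, for a deterministic $t=t(B)\to0$. Appendix B.1 then shows that each covariance estimate is $o(1)$-accurate, except with probability $(c_{\min}/B)^2$. Use this accuracy as the meaning of "good."

For good $G^0$, we have $\widehat q\asymp B$, while $\bar q=o(B)$. Hence $q=\bar q$ for large $B$. Steps 1 and 3 of Appendix B.2 give cost at most $B_1$ and variance at most $(1+o(1))V/B_1$. The product of cost and variance is always at least $V$, so Borel–Cantelli proves the almost sure claim.

Appendix C.1 now applies with $o(1)$ in place of $C\eta$. Its only further use of kurtosis is the bound on the sign probabilities of $Z$. These are now fixed positive numbers, and $d/\log B\to\infty$, which gives the same bound on $\mathbb E\operatorname{dist}(\mu_0,I)^2$. $\square$

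## Appendix D. Proofs in Section 4.3

Fix a procedure, and let $\mathcal E$ be its worst excess over Gaussian laws. Auxiliary notation in each subsection is local to it.

### D.1. The Cost of Selecting Models

We prove
$$\mathcal E\ge C^{-1}\min\{1,(nc_\ell/B)^{1/3},n(c_\ell/B)^{1/2}\}.\tag{D.1}$$
Let $m=\lfloor n/11\rfloor$. Rescale the costs and the budget so that each low-fidelity model costs $1/m$. Then $11\le c_\ell<22$. Put
$$\varepsilon=\gamma\min\{1,(m/B)^{1/3},m/\sqrt B\},$$
where $0<\gamma\le\tau$ are small absolute constants, with $\tau$ chosen first. It suffices to prove $\mathcal E\ge\varepsilon/C$.

**Step 1: The ensemble.** For $v\in\{-1,1\}^m$ and $\theta\in\mathbb R^2$, let $(Y,W,D)\in\mathbb R^{2+m}$ be Gaussian with mean $(\theta_1,\theta_2,0)$ and
$$\operatorname{Var}Y=2,\qquad \operatorname{Var}W=1-\tau^2,\qquad \operatorname{Cov}D=I_m,$$
$$\operatorname{Cov}(W,D)=0,\qquad \operatorname{Cov}(Y,W)=1-\tau\varepsilon,\qquad \operatorname{Cov}(Y,D_i)=\varepsilon v_i/\sqrt m.$$
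This covariance is positive definite for small $\tau$.

Independently, let $Z\in\mathbb R^m$ and $Z'\in\mathbb R^{9m}$ be standard Gaussian vectors conditioned to have coordinate sum zero, and let $\zeta\sim N(0,1)$. For large $L$, define the models
$$X_i^\pm=LZ_i+\frac Wm\pm\frac{\tau D_i}{\sqrt m}\quad(i\le m),\qquad Y_i=LZ_i'+\frac Y{9m}\quad(i\le9m),\qquad Q_0=Y+\frac\zeta L.$$
The remaining models are independent standard normals. The joint law is nondegenerate, and $\mu_0=\theta_1$. All $o(1)$ terms below refer to $L\to\infty$ with the other parameters fixed.

For $s\in\{-1,0,1\}^m$, put $X_s=W+\tau s^\top D/\sqrt m$. Then $X_v=\sum_iX_i^{v_i}$ costs $1$, and $Y=\sum_iY_i$ costs $9$. Also $\operatorname{Var}X_v=\operatorname{Cov}(Y,X_v)=1$. The decomposition
$$Q_0=(Q_0-Y)+(Y-\tfrac23X_v)+\tfrac23X_v$$
therefore gives
$$\sqrt V\le o(1)+\sqrt{10}\sqrt{10/9}+\tfrac23=4+o(1).\tag{D.2}$$

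An evaluation of $Q_0$ can be simulated from all the $Y_i$ at cost $9\le c_0$. We may thus assume that the procedure samples only low-fidelity groups.

**Step 2: What a group reveals.** Say that $T$ *reads $Y$* if it contains every $Y_i$. Say that it *reads $X$* if it meets every pair $\{X_i^+,X_i^-\}$. Let $J$ index the pairs contained in $T$, and put $j=|J|/m$.

If $T$ reads $X$, let $s_i=0$ on $J$, and elsewhere let $s_i$ be the sign of the chosen member. Otherwise put $s=0$. Write $z=s^\top v/m$. We have
$$c_T\ge9\cdot\mathbf 1_{\{T\text{ reads }Y\}}+\mathbf 1_{\{T\text{ reads }X\}}+j.$$

Make the following invertible linear change of variables in $Q_T$. For each pair met by $T$, let $U_i$ be the average of the included members, and record $D_i$ if $i\in J$. If $T$ reads $X$, replace one $U_i$ by $\sum_iU_i=X_s$. If it reads $Y$, replace one $Y_i$ by $Y$. Divide all remaining $U_i$ and $Y_i$ by $L$.

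Any proper subset of the coordinates of $Z$, or of $Z'$, is nondegenerate. As $L\to\infty$, the rescaled coordinates therefore become nondegenerate independent noise whose law does not involve $v$ or $\theta$. The *signal* that remains is $D_J$, together with $Y$ and $X_s$ when they are read.

Consequently, the Fisher information for $\theta$ and the Kullback–Leibler divergences between different $v$ at equal $\theta$ converge to those of the signal. These quantities do not depend on $\theta$. There are finitely many groups and at most $mB$ samples, so the accumulated errors are $o(1)$.

**Step 3: Information per unit cost.** Let $\mathcal I_T(y)$ be the Fisher information of the signal in the direction $y\in\mathbb R^2$. Put
$$a=\operatorname{Var}X_s=1-\tau^2j,\qquad k=\operatorname{Cov}(Y,X_s)=1-\tau\varepsilon(1-z),\qquad g=\operatorname{Var}(Y\mid D_J)=2-\varepsilon^2j,$$
where $a$ and $k$ are used only if $T$ reads $X$. In that case $X_s$ is independent of $D_J$.

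For $y=(1,1/4)$, the value $16\mathcal I_T(y)$ is $0$ if $T$ reads neither variable, $1/a$ if it reads only $X$, and $16/g$ if it reads only $Y$. If it reads both, the value is
$$f(a,k,g)=\frac{16a-8k+g}{ag-k^2}.$$
Here $f(1,1,2)=10$ and $\nabla f(1,1,2)=(-4,12,-9)$. For small $\tau$, the mean value theorem gives
$$f(a,k,g)\le10+15\tau^2j-11\tau\varepsilon(1-z).$$
In all four cases, for small $\tau$,
$$c_T-16\mathcal I_T(1,1/4)\ge\frac j2+\tau\varepsilon(1-z)\mathbf 1_{\{T\text{ reads }Y\}}.\tag{D.3}$$
Similarly, $\mathcal I_T(1,0)$ is $0$, $1/g$, or $a/(ag-k^2)$, so
$$\mathcal I_T(1,0)\le2\cdot\mathbf 1_{\{T\text{ reads }Y\}}.\tag{D.4}$$

**Step 4: The Bayes risk.** Take $v$ uniform and $\theta\sim N(0,L^2I_2)$ independently. Let $T_t$ be the sampled groups, with associated $j_t,s_t,z_t$. Let $N_Y\le B/9$ be the number that read $Y$.

Given $v$ and the observations, the posterior of $\theta$ is Gaussian. Its precision matrix is $L^{-2}I_2$ plus the sum of the information matrices of the sampled groups, since the sampling rule contributes no factor depending on $\theta$. By Cauchy–Schwarz and Jensen, the Bayes risk $R$ satisfies
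$$R\ge\Big(\mathbb E\sum_t\mathcal I_{T_t}(y)+o(1)\Big)^{-1}\qquad\text{for each fixed }y\text{ with }y_1=1.$$
If $\mathbb EN_Y\le B/100$, then (D.4) gives $R\ge50/B-o(1)$, which suffices by (D.2). Assume therefore that $\mathbb EN_Y>B/100$.

Define
$$\omega=\frac12\mathbb E\sum_tj_t+\tau\varepsilon\,\mathbb E\sum_{t:\,T_t\text{ reads }Y}(1-z_t).$$
By (D.3), $R\ge16/(B-\omega+o(1))$. In view of (D.2), it remains to show $\omega\ge\tau\varepsilon B/200$ for large $L$. We may assume $\omega\le\varepsilon B$, so that $\mathbb E\sum_tj_t\le2\varepsilon B$.

**Step 5: The signs cannot be learned.** Let $v^{(i)}$ be $v$ with its $i$th sign reversed. This reversal changes the signal law only if $T$ reads $Y$. In that case it changes $\operatorname{Cov}(Y,D_i)$ by $2\varepsilon/\sqrt m$, an entry present only if $i\in J$, and it changes $\operatorname{Cov}(Y,X_s)$ by at most $2\tau\varepsilon/m$.

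For small $\tau$, the eigenvalues of all signal covariances lie between positive absolute constants. The Gaussian divergence is then at most $C$ times the squared Frobenius distance between the covariances. Hence it is at most
$$C\varepsilon^2\Big(\frac{\mathbf 1_{\{i\in J\}}}m+\frac1{m^2}\Big)\mathbf 1_{\{T\text{ reads }Y\}}.$$

Let $\mathbb P_v$ be the joint law of $\theta$ and the sampling history given $v$. The chain rule gives
$$\frac1{m2^m}\sum_{v,i}\operatorname{KL}(\mathbb P_v\|\mathbb P_{v^{(i)}})\le C\Big(\frac{\varepsilon^3B}m+\frac{\varepsilon^2B}{m^2}\Big)+o(1)\le C\gamma^2+o(1).$$
For small $\gamma$ and large $L$, Pinsker's and Jensen's inequalities bound the corresponding average total variation distance by $1/100$.

Put $F_i(v)=\sum_{t:\,T_t\text{ reads }Y}(1-s_{t,i}v_i)$. Pathwise, $0\le F_i(v)\le2B/9$ and $F_i(v)+F_i(v^{(i)})=2N_Y$. Therefore
$$\mathbb E_vF_i(v)+\mathbb E_{v^{(i)}}F_i(v^{(i)})\ge2\mathbb E_vN_Y-\frac{2B}9\operatorname{TV}(\mathbb P_v,\mathbb P_{v^{(i)}}).$$
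Averaging over $v$ and $i$ yields
$$\mathbb E\sum_{t:\,T_t\text{ reads }Y}(1-z_t)\ge\frac B{100}-\frac B{900}\ge\frac B{200}.$$
Thus $\omega\ge\tau\varepsilon B/200$. Letting $L\to\infty$ proves (D.1). $\square$

### D.2. The Cost of Learning Weights and Proof of Theorem 4.6

Let $N=\lfloor B/c_0\rfloor$. If $N=0$, then $Q_0$ is never observed and the worst excess is infinite. Otherwise put $\tau^2=\min\{1,n/N\}$ and $r=\sqrt{c_\ell/c_0}$. Consider
$$Q_{[n]}\sim N(0,I_n),\qquad Q_0=\mu_0+b^\top Q_{[n]}+\zeta,$$
with independent $\zeta\sim N(0,1)$. Use the independent priors $b\sim N(0,\tau^2I_n/n)$ and $\mu_0\sim N(0,L^2)$.

For every $b$, we have $\sqrt V\le\sqrt{c_0}(1+r\|b\|)$. If $\|b\|\le r$, plain Monte Carlo gives this bound. Otherwise take $b'=(1-r/\|b\|)b$ and decompose $e_0=(e_0-b')+b'$, which gives
$$\sqrt V\le\sqrt{c_0}(1+r^2)+\sqrt{c_0}\,r(\|b\|-r)=\sqrt{c_0}(1+r\|b\|).$$
Hence $\mathbb EV\le c_0(1+r\tau)^2$.

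Samples without $Q_0$ carry no information about $(\mu_0,b)$. The procedure can therefore be simulated from $N$ joint samples. Let $X$ be their $N\times n$ matrix of low-fidelity outputs, and put $H=\tau^2XX^\top/n$. The posterior variance of $\mu_0$ is
$$\big(L^{-2}+\mathbf 1^\top(I_N+H)^{-1}\mathbf 1\big)^{-1}.$$
By rotational invariance,
$$\mathbb E\,\mathbf 1^\top(I_N+H)^{-1}\mathbf 1=N-\mathbb E\operatorname{tr}\big(H(I_N+H)^{-1}\big).$$
We have $\mathbb E\operatorname{tr}H=\tau^2N$ and $\mathbb E\operatorname{tr}H^2=\tau^4N(N+n+1)/n$. Cauchy–Schwarz applied to the eigenvalues gives
$$\mathbb E\operatorname{tr}\big(H(I_N+H)^{-1}\big)\ge\frac{(\mathbb E\operatorname{tr}H)^2}{\mathbb E\operatorname{tr}(H+H^2)}=\frac N{\tau^{-2}+(N+n+1)/n}\ge\frac{N\tau^2}4.$$

By Jensen, the Bayes risk is at least $(1+\tau^2/4)/N-o(1)$ as $L\to\infty$. It is also at most $(1+\mathcal E)\mathbb EV/B$. Since $B\ge Nc_0$,
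$$\mathcal E\ge\frac{1+\tau^2/4}{(1+r\tau)^2}-1\ge\frac{\tau^2}4-3r\tau.$$

Now $N\ge B/(2c_0)$ implies $r^2\tau^2\le2\min\{1,nc_\ell/B\}$. Thus (D.1) gives $r\tau\le C\mathcal E$, and consequently
$$\min\{1,nc_0/B\}\le\tau^2\le C\mathcal E.$$
Together with (D.1), this proves Theorem 4.6. $\square$

### D.3. Proof of Corollary 4.7

In part 1, $B/c_{\min}\le n^5$, so $d\le Cn$ and Theorem 4.4 gives the upper bound. The condition $B\le n^4c_\ell$ is equivalent to $(nc_\ell/B)^{1/3}\le n(c_\ell/B)^{1/2}$, so Theorem 4.6 gives the lower bound.

In part 2, necessity follows from Theorem 4.6. For sufficiency, suppose $x=B/(nc_0)\to\infty$. Then
$$\log(B/c_{\min})=\log x+\log(n^2c_0/c_\ell)=\log x+O(n).$$
Hence $dc_r/B=O((1+\log x)/x)\to0$, and Theorem 4.4 applies. $\square$
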